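\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[british]{babel}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title[A short proof of uniform ergodicity]{The Diffeomorphic Contraction Sampler:\\
a short proof of uniform ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Bre\v{s}ar and Mijatovi\'c that the
Diffeomorphic Contraction Sampler (DCS) is uniformly ergodic for targets with arbitrarily heavy
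polynomial tails. It covers all four kernels in their theorem: Hit-and-Run, the Ball Walk, Random
Walk Metropolis and the covariance-floored Dikin Walk.

We take transition densities with respect to the target. The target density then occurs only in
denominators, so an upper bound on it shows that each kernel dominates a multiple of the target
within some distance $r$ of the current state. Squaring a kernel replaces $r$ by $3r/2$, and the
theorem follows because the state space is bounded. The proof does not need the target density to
be continuous. Its formulas also show that the tail condition is necessary for the three Metropolis
kernels.
\end{abstract}

\maketitle

\section{Introduction}

A Markov chain that moves by local steps is slow to return from the tails of a heavy-tailed law on
$\R^d$. One remedy is to change variables so that the state space becomes
bounded~\cite{BM,GLRY,YLR}. The \textit{Diffeomorphic Contraction Sampler} (DCS) of Bre\v{s}ar and
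Mijatovi\'c~\cite{BM} transports the target to a Euclidean ball and runs a standard sampler there.
Their main theorem~\cite[Thm~3.1]{BM} states that, for four such samplers, the chain is uniformly
ergodic if the target density is $O(|x|^{-d-\beta})$, where $\beta>0$ is a parameter of the
transformation.

The transformed density is bounded, but it may tend to zero at the boundary of the ball. The proof
in~\cite[App.~A.2]{BM} therefore bounds it from below on smaller balls and minorises each of the
four kernels in turn by a uniform law on one of them. For the Ball Walk, it steers the chain through
a sequence of balls, whose centres and radii are chosen to keep them close to one another and away
from the boundary. This note gives a proof without these constructions. It has the following
features \textbf{(I)--(III)}.

\smallskip
\noindent\textbf{(I) One inequality for all four kernels.}
Each kernel $Q$ satisfies
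\[
 Q(z,\ud y)\ge \kappa\,\ind\{|y-z|<r\}\,\nu_B(\ud y)\qquad\text{for some $\kappa,r>0$,}
\]
where $\nu_B$ is the transformed target. This is read off from the transition density, using only
an upper bound on the density of $\nu_B$. It holds all the way to the boundary, so no smaller ball
is singled out and no acceptance probability has to be bounded away from zero.

\smallskip
\noindent\textbf{(II) Squaring in place of a path construction.}
The inequality in (I) reproduces itself: if it holds for $Q$ and $r$, then it holds for $Q^2$ and
$3r/2$. The only geometry needed is that two points of the ball have a midpoint. Once $r$ reaches
the diameter, the minorising measure is the invariant law itself, and the contraction estimate
takes one line.

\smallskip
\noindent\textbf{(III) The full theorem and a converse.}
We obtain~\cite[Thm~3.1]{BM} with continuity of the target density relaxed to local boundedness
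(Theorem~\ref{thm:main} below). No lemma of~\cite{BM} and no convergence theorem for Markov chains
is invoked. For the three Metropolis kernels, the same formulas show that the tail condition cannot
be weakened (Proposition~\ref{prop:converse} below).

\smallskip
Section~\ref{sec:framework} recalls the sampler. Section~\ref{sec:theory} states the results, and
Subsection~\ref{subsec:literature} identifies the earlier ideas on which they rest.
Section~\ref{sec:conclusions} concludes. The proofs are in Appendix~\ref{app:proofs} and the
definitions of the four kernels in Appendix~\ref{app:kernels}.

\section{The diffeomorphic sampling framework}
\label{sec:framework}

The setting is that of~\cite[Sec.~2]{BM} and is in force throughout. Write
$B(R):=\{z\in\R^d:|z|<R\}$, let $\overline B(R)$ be its closure, and put $J_G:=|\det DG|$ for a
differentiable map $G$. For positive functions, $f\asymp g$ means that $f/g$ lies between two
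positive constants on the whole of their domain.

\subsection{Radial contraction and the total diffeomorphism}
Fix $\beta>0$, $R>0$ and $\mu\in\R^d$. Let $\phi:[0,1)\to[0,\infty)$ be a strictly increasing
differentiable function such that, for some $c,c'\in(0,\infty)$,
\begin{equation}
\label{eq:phi}
 (1-t)\phi(t)^\beta\to c\qquad\text{and}\qquad(1-t)\phi'(t)/\phi(t)\to c'
 \qquad\text{as $t\uparrow1$.}
\end{equation}
Suppose that $\RC_\beta(y):=\phi(|y|)y$ is a $C^1$-diffeomorphism of $B(1)$ onto $\R^d$. Let
$\mathcal T$ be a $C^1$-diffeomorphism of $\overline B(1)$ onto itself. By the inverse function
theorem, $\mathcal T$ and $\mathcal T^{-1}$ preserve $B(1)$. Hence
\[
 F(z):=\mu+R\cdot\RC_\beta(\mathcal T(z/R)),\qquad z\in B(R),
\]
is a $C^1$-diffeomorphism of $B(R)$ onto $\R^d$. It is denoted by $\RC_{\mathrm{total}}$
in~\cite{BM}.

\subsection{The sampler}
Let $\nu$ be a probability measure on $\R^d$ with density proportional to a Borel function
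$\pi:\R^d\to(0,\infty)$. Its image $\nu_B$ under $F^{-1}$ has the probability density
\begin{equation}
\label{eq:p}
 p(z):=\frac{\pi(F(z))\,J_F(z)}{\int_{\R^d}\pi(x)\,\ud x}>0,\qquad z\in B(R).
\end{equation}
Given a Markov kernel $Q$ on $B(R)$, the DCS chain started at $x\in\R^d$ is $X_n:=F(Z_n)$, where
$(Z_n)_{n\in\N}$ has kernel $Q$ and $Z_0=F^{-1}(x)$. We take $Q$ to be Hit-and-Run (HnR), the Ball
Walk (BW), Random Walk Metropolis (RWM) or the Dikin Walk with covariance floor $\lambda>0$ (DW),
each with target density $p$ (see Appendix~\ref{app:kernels} below).

\section{Convergence theory}
\label{sec:theory}

\subsection{Uniform ergodicity}
For probability measures, let $\|\nu_1-\nu_2\|_\TV:=\sup_A|\nu_1(A)-\nu_2(A)|$, where $A$ ranges
over Borel sets. When $\pi$ is continuous, the following result is~\cite[Thm~3.1]{BM}. We prove it
in Appendix~\ref{app:main} below.

\begin{thm}[Uniform ergodicity of the DCS]
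\label{thm:main}
In the setting of Section~\ref{sec:framework}, let $\pi$ be locally bounded (for example,
continuous) and satisfy
\begin{equation}
\label{eq:tail}
\tag{A-$\beta$}
 \limsup_{|x|\to\infty}\pi(x)|x|^{d+\beta}<\infty.
\end{equation}
Let $Q$ be any of \textup{(HnR)}, \textup{(BW)}, \textup{(RWM)} and \textup{(DW)}, with arbitrary
positive tuning parameters. Then there are $C>0$ and $\rho\in(0,1)$ such that
\[
 \|\P_x(X_n\in\cdot)-\nu\|_\TV\le C\rho^n\qquad\text{for all $x\in\R^d$ and $n\in\N$.}
\]
\end{thm}

\subsection{Necessity of the tail condition}
Failure of uniform ergodicity for heavier tails is asserted, without proof,
in~\cite[Rem.~3.11]{BM}. For the Metropolis kernels it is a by-product of our argument (see
Appendix~\ref{app:converse} below).

\begin{prop}
\label{prop:converse}
In the setting of Section~\ref{sec:framework}, suppose that~\eqref{eq:tail} fails and that $Q$ is
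\textup{(BW)}, \textup{(RWM)} or \textup{(DW)}. Then
$\sup_{x\in\R^d}\|\P_x(X_n\in\cdot)-\nu\|_\TV=1$ for every $n\in\N$.
\end{prop}

\begin{rem}
\label{rem:HnR}
The proposition does not extend as stated to (HnR). If $d=1$, that kernel returns an exact sample
from $\nu_B$ in one step, whatever the tails of $\pi$.
\end{rem}

\subsection{Related literature in the context of the proof}
\label{subsec:literature}
Yang, {\L}atuszy\'nski and Roberts~\cite[Thm~2.1]{YLR} and Grazzi, Liu, Roberts and
Yang~\cite[Thm~1]{GLRY} showed that their samplers, on a sphere and on a spherical cap respectively,
are uniformly ergodic exactly when the transformed density is bounded. The ball-valued
transformation and Theorem~\ref{thm:main} for continuous $\pi$ are due to~\cite{BM}. Step~1 of our
proof is a condensed form of their Jacobian calculation. Proposition~\ref{prop:converse} uses the
rejection-probability argument of Roberts and Tweedie~\cite[Prop.~5.1]{RT}, which serves the same
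purpose in~\cite{YLR}.

Minorising a Metropolis kernel by its own target is a classical device, used by Mengersen and
Tweedie~\cite{MeT} for the independence sampler and to show that compact sets are small. The
transition density of Hit-and-Run, and one-step convergence bounds derived from it, go back to
Smith~\cite{Smith}; see~\cite{BRS,KS} for non-uniform targets. Step~2 puts these two calculations in
a common form. A related recent result is that of Hasenpflug~\cite{Has}, who proves uniform
ergodicity of geodesic slice sampling for bounded densities by minorising on a level set.

One-step bounds do not settle the case of the Ball Walk with a small step size. For proposals
bounded below near the diagonal, Roberts and Tweedie~\cite{RT} show that compact sets are small if
the target density is bounded away from zero and infinity on them. Math\'e and
Novak~\cite[Sec.~4.2]{MN} treat the Ball Walk on a convex body, for uniform and for log-concave,
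log-Lipschitz densities, through the theory of petite sets~\cite{MT}. Neither result applies
directly here, since $B(R)$ is open and $\inf p$ may be zero. Step~3 replaces both that theory and
the path construction of~\cite{BM}. It adapts the familiar fact that convolving a density with
itself enlarges the set on which it is positive. Step~4 is Doeblin's argument
(cf.~\cite[Thm~16.2.4]{MT}) in the special case of an invariant minorising measure.

The tools are thus elementary and largely classical. The simplification comes from
choosing~\eqref{eq:reach} below as the property to be proved, since all four kernels have it and
squaring improves it.

\section{Conclusions and open problems}
\label{sec:conclusions}

Uniform ergodicity of the DCS rests on two properties of $\nu_B$. Its density is bounded, which
gives a local minorisation by $\nu_B$. It charges every non-empty open set, which lets that
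minorisation spread over the ball. The argument says nothing about polynomial dependence on the
dimension. The mixing-time bounds in~\cite[Thm~3.6]{BM}, which are transferred from the literature
on log-concave sampling under further assumptions, are a separate matter and are not treated here.

\smallskip
\noindent\underline{Open problem}. \textbf{The tail condition for Hit-and-Run.}
For (HnR), our proof needs only that the integrals of $p$ along chords are bounded. In view of
Remark~\ref{rem:HnR}, it would be interesting to know which condition is necessary and sufficient
when $d\ge2$.

\appendix

\section{Proofs: convergence theory for the DCS}
\label{app:proofs}

\subsection{Proof of uniform ergodicity}
\label{app:main}
Say that a Markov kernel $K$ on $B(R)$ has \emph{reach} $r>0$ if, for some $\kappa>0$,
\begin{equation}
\label{eq:reach}
 K(z,\ud y)\ge\kappa\,\ind\{|y-z|<r\}\,\nu_B(\ud y)\qquad\text{for every $z\in B(R)$.}
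\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Step 1: $M:=\sup p$ is finite.}
At radius $t$, the Jacobian of $\RC_\beta$ equals $j(t):=\phi(t)^{d-1}(\phi(t)+t\phi'(t))$. It is
positive and continuous on $[0,1)$, because $\RC_\beta$ is a $C^1$-diffeomorphism.
By~\eqref{eq:phi}, as $t\uparrow1$ we have $\phi(t)\to\infty$ and
\[
 \frac{j(t)}{\phi(t)^{d+\beta}}
 =\frac{(1-t)+t(1-t)\phi'(t)/\phi(t)}{(1-t)\phi(t)^\beta}\to\frac{c'}{c}.
\]
Hence $j(t)\asymp(1+Rt\phi(t))^{d+\beta}$ on $[0,1)$. For $t=|\mathcal T(z/R)|$ we have
$Rt\phi(t)=|F(z)-\mu|$ and $J_F(z)=j(t)J_{\mathcal T}(z/R)$, where $J_{\mathcal T}\asymp1$ by
compactness of $\overline B(1)$. Since $1+|x-\mu|\asymp1+|x|$, definition~\eqref{eq:p} gives
\begin{equation}
\label{eq:p_asymp}
 p(z)\asymp\pi(F(z))\,(1+|F(z)|)^{d+\beta},\qquad z\in B(R).
\end{equation}
The right-hand side is bounded, by~\eqref{eq:tail} and the local boundedness of $\pi$.

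\smallskip
\noindent\underline{Step 2: $Q$ preserves $\nu_B$ and has some reach $r>0$.}
Each of the four kernels has the form
\[
 Q(z,\ud y)=k(z,y)\,\nu_B(\ud y)+h(z)\,\delta_z(\ud y),\qquad h\ge0.
\]
Indeed, definitions~\eqref{eq:def_MH} and~\eqref{eq:def_HnR} of the Metropolis kernels and of (HnR)
give, respectively,
\begin{equation}
\label{eq:k}
 k(z,y)=\ell\min\left\{\frac{q(z,y)}{p(y)},\frac{q(y,z)}{p(z)}\right\}
 \qquad\text{and}\qquad
 k(z,y)=\frac{2}{s_d\,|y-z|^{d-1}I(z,y)},\qquad y\ne z.
\end{equation}
Here $q$ is the proposal density, $\ell\in\{1/2,1\}$, $s_d$ is the area of $\mathbb S^{d-1}$, and
$I(z,y)$ is the integral of $p$ along the chord through $z$ and $y$. The second formula comes from
the substitution $y=z+t\theta$, which is two-to-one with $\ud y=|t|^{d-1}\ud t\,\ud\theta$.

In both cases $k$ is symmetric. Hence so is the measure $\nu_B(\ud z)Q(z,\ud y)$, and $\nu_B$ is
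invariant for $Q$. In both cases $p$ occurs only in denominators. For (HnR), we have $I\le2RM$, so
$k\ge2/(s_d(2R)^dM)$ and $Q$ has reach $2R$. For a Metropolis kernel,
$k(z,y)\ge\ell M^{-1}\min\{q(z,y),q(y,z)\}$. Thus (BW) has reach $\gamma$, since its proposal
density is a positive constant on $\{|y-z|<\gamma\}$. The proposals of (RWM) and (DW) are Gaussian,
with covariance eigenvalues in a fixed interval $[a,b]\subset(0,\infty)$; for (DW) this follows
from~\eqref{eq:H} and $\lambda>0$. With $c_d$ the standard Gaussian normalising constant,
\begin{equation}
\label{eq:gauss}
 c_d\,b^{-d/2}e^{-2R^2/a}\le q(z,y)\le c_d\,a^{-d/2}\qquad\text{for all $z,y\in B(R)$,}
\end{equation}
so these two kernels have reach $2R$.

\smallskip
\noindent\underline{Step 3: if $K$ has reach $r$, then $K^2$ has reach $3r/2$.}
Put $D(w,s):=\{u\in B(R):|u-w|<s\}$. Applying~\eqref{eq:reach} twice and using Tonelli's theorem, we
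get
\[
 K^2(z,\ud y)\ge\kappa^2\,\nu_B\bigl(D(z,r)\cap D(y,r)\bigr)\,\nu_B(\ud y).
\]
If $|y-z|<3r/2$, the intersection contains $D((y+z)/2,r/4)$. On the compact set $\overline B(R)$,
the function $w\mapsto\nu_B(D(w,r/4))$ is continuous (by dominated convergence, as spheres are
$\nu_B$-null) and positive (as $p>0$). It therefore has a positive minimum, which proves the claim.

\smallskip
\noindent\underline{Step 4: conclusion.}
By Steps~2 and~3, repeated squaring yields a power $Q^m$ with reach $2R$. That is, for some
$\eps\in(0,1)$ and every $z\in B(R)$, the measure $Q^m(z,\cdot)-\eps\nu_B$ is non-negative, with
mass $1-\eps$. For a bounded Borel function $f$ with $\int f\,\ud\nu_B=0$, it follows that
\[
 |Q^mf(z)|=\left|\int f(y)\,\bigl(Q^m(z,\ud y)-\eps\nu_B(\ud y)\bigr)\right|\le(1-\eps)\sup|f|.
\]
Since $Q$ preserves $\nu_B$-means and does not increase the supremum norm, iteration gives
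$\sup|Q^nf|\le(1-\eps)^{\lfloor n/m\rfloor}\sup|f|$. For a Borel set $A\subset\R^d$, take
$f=\ind_A\circ F-\nu(A)$. Then
\[
 |\P_x(X_n\in A)-\nu(A)|=|Q^nf(F^{-1}(x))|\le(1-\eps)^{\lfloor n/m\rfloor}
 \qquad\text{for all $x\in\R^d$ and $n\in\N$.}
\]
The theorem holds with $C=(1-\eps)^{-1}$ and $\rho=(1-\eps)^{1/m}$.
\end{proof}

\subsection{Proof of necessity}
\label{app:converse}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Formulas~\eqref{eq:p_asymp}--\eqref{eq:gauss} were derived without any bound on $\pi$.
As~\eqref{eq:tail} fails, \eqref{eq:p_asymp} shows that $p$ is unbounded. Each of the three proposal
densities is bounded by a constant $\overline q$, so~\eqref{eq:k} gives
$k(z,y)\le\overline q/p(z)$ and hence $h(z)\ge1-\overline q/p(z)$. Thus $\sup h=1$. Since $\nu$ has
no atoms, for $x=F(z)$ we have
$\|\P_x(X_n\in\cdot)-\nu\|_\TV\ge\P_x(X_n=x)\ge h(z)^n$. Take the supremum over $z\in B(R)$.
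\end{proof}

\section{Markov kernels on the ball}
\label{app:kernels}

We restate the four kernels from~\cite[App.~C]{BM}. None of them changes when the target density is
multiplied by a constant, so we write them in terms of $p$.

\subsection{Metropolis kernels}
Let $q(z,\cdot)$ be a proposal density on $\R^d$ and let $\ell\in\{1/2,1\}$ be the probability of
making a proposal. From $z\in B(R)$, the chain moves to $y\in B(R)\setminus\{z\}$ with Lebesgue
density
\begin{equation}
\label{eq:def_MH}
 \ell\,q(z,y)\min\left\{1,\frac{p(y)q(y,z)}{p(z)q(z,y)}\right\},
\end{equation}
read as zero if $q(z,y)=0$. With the remaining probability it stays at $z$. In particular,
proposals outside $B(R)$ are rejected. The three instances have parameters
$\gamma,\sigma,\lambda>0$.

\smallskip
\noindent\textbf{(BW)} Here $\ell=1$ and $q(z,\cdot)$ is uniform on $z+B(\gamma)$.

\smallskip
\noindent\textbf{(RWM)} Here $\ell=1$ and $q(z,\cdot)$ is Gaussian with mean $z$ and covariance
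$\sigma^2I_d$.

\smallskip
\noindent\textbf{(DW)} Here $\ell=1/2$ and $q(z,\cdot)$ is Gaussian with mean $z$ and covariance
$\frac{\gamma^2}{d}(H(z)^{-1}+\lambda I_d)$, where $H$ is $d$ times the Hessian of the barrier
$-\log(R^2-|z|^2)$. In the positive semi-definite order,
\begin{equation}
\label{eq:H}
 H(z)=\frac{2d}{R^2-|z|^2}\,I_d+\frac{4d}{(R^2-|z|^2)^2}\,zz^\top\succeq\frac{2d}{R^2}\,I_d.
\end{equation}

\subsection{Hit-and-Run}
The kernel \textbf{(HnR)} picks a uniform direction $\theta\in\mathbb S^{d-1}$ and draws the next
state from the normalised restriction of $p$ to the chord $(z+\R\theta)\cap B(R)$. For distinct
$z,y\in B(R)$, let $I(z,y)$ be the integral of $p$, with respect to length, along the chord of
$B(R)$ through $z$ and $y$. Let $\ud\theta$ be the surface measure on $\mathbb S^{d-1}$, with total
mass $s_d$ (the counting measure if $d=1$). Then, for Borel $A\subset B(R)$,
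\begin{equation}
\label{eq:def_HnR}
 Q(z,A)=\frac1{s_d}\int_{\mathbb S^{d-1}}\int_{\{t\ne0:\ z+t\theta\in A\}}
 \frac{p(z+t\theta)}{I(z,z+t\theta)}\,\ud t\,\ud\theta.
\end{equation}

\end{document}
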